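\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\tn}{\tilde n}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Res}{Res}

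\title{On the Multiparameter Matrix Pencil Problem:\\ Reduction with a Sharp Size-Independent Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $r$-parameter matrix pencil problem (MPP) asks for the points $\lambda\neq0$ at which an $m\times n$ pencil $\sum_{i=0}^r\lambda_iA_i$ loses column rank. For $r=2$, Gungah, Alsubaie and Jaimoukha showed that it is solvable exactly when certain one-parameter MPPs, built from Kronecker commutator operators, are simultaneously solvable. They left $r>2$ open. We prove this equivalence for all $r,m,n$, and we make it quantitative. If the singular values of all unit combinations of $r$ matrices lie in $[\delta,a]$, with $\delta>0$ a lower bound for each combination on unit vectors, then their Kronecker commutator has an explicit left inverse, and its smallest singular value is at least
\[
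\max\{\delta^{2r-1}/a^{r-1},\ \delta^r/n^{(r-1)/2}\}.
\]
The first bound does not involve $m$ or $n$. For every $r\ge2$ we construct pencils of growing size, with $\delta/a\to0$, that attain it up to a factor depending only on $r$. For $r=2$ these pencils have $m=n+1$ and attain the second bound as well. We also show that some combination of the Kronecker determinants has full column rank exactly when the MPP has finitely many eigenvalues. In that case the eigenvalues are the joint eigenvalues of commuting matrices, which for $m>n+r-1$ are obtained from one null space computation.
\end{abstract}

\section{Notation}\label{sec:notation}
The transpose and conjugate transpose of $M$ are $M^T$ and $M^*$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. We put $\smin(M)=\min_{\|x\|=1}\|Mx\|$, which is positive exactly when $M$ has full column rank. The unit sphere of $\CC^r$ is $\Sph$, and $\int\cdot\,d\sigma$ is the average over $\Sph$. We identify $\CC^{n^t}$ with $(\CC^n)^{\otimes t}$, and $M^{[l]}$ denotes $M$ acting on the $l$th factor. For a subspace $X\subseteq\CC^n$, $\Sym^tX$ is the space of symmetric tensors in $X^{\otimes t}$. As in \cite{GAJ}, a vector $x^{\otimes t}$ is called strongly decomposable. Finally, $\tn=\binom{n+r-1}{r}=\dim\Sym^r\CC^n$.

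\section{Introduction}\label{sec:intro}
Given $A_0,\ldots,A_r\in\CC^{m\times n}$, the $r$-parameter matrix pencil problem (MPP) is
\begin{equation}\label{eq:MPP}
A(\lambda)x:=\Bigl(\sum_{i=0}^r\lambda_iA_i\Bigr)x=0,\qquad 0\ne\lambda\in\CC^{r+1},\quad 0\ne x\in\CC^n .
\end{equation}
It is also known as the rectangular multiparameter eigenvalue problem. In \cite{Shapiro} the solutions are counted for $m=n+r-1$. In \cite{Alsubaie} the problem arises from $\mathcal H_2$ optimal model reduction and is reduced, under regularity assumptions, to one-parameter problems by means of compressed Kronecker determinants. In \cite[Theorem~2]{HKP} these determinants are shown to give commuting matrices when $m=n+r-1$ and $A_1,\ldots,A_r$ are generic. Block Macaulay and homotopy algorithms are given in \cite{VDM} and \cite{PV}, and backward errors and condition numbers of individual eigenvalues are studied in \cite{VDD}.

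The closest work is \cite{GAJ}, which treats $r=2$ without regularity assumptions. Its Theorem~3.2 states that $A\otimes B-B\otimes A$ loses column rank exactly when some nontrivial combination of $A$ and $B$ does. Its Theorems~3.3 and~5.1 deduce that \eqref{eq:MPP} is solvable exactly when three one-parameter MPPs are simultaneously solvable. Its Theorem~6.1 gives commuting matrices if $m=n+1$ and some combination of the Kronecker determinants is nonsingular. Four questions are left there: the case $r>2$ (Section~8), how to decide whether such a combination exists (Remark~7.3), commutativity for $m>n+1$ (Remark~7.4), and a multiparameter treatment of the nearest solvable pencil of \cite{Boutry} (Remark~3.2).

Some related results come from other areas. Atkinson \cite{Atkinson} characterizes the singularity of operator determinants of square pencils. For $m=n+r-1$, loss of rank of a combination of $r$ matrices is detected by a hyperdeterminant of boundary format \cite[Chapter~14]{GKZ}. The bare rank criterion for $r>2$ can be derived from Atkinson's theory with the projections of \cite{HKP}, and its symmetric version from regularity arguments as in \cite{GLP,EHU}, so we do not regard it as the main novelty. Those arguments give no estimates. Our estimate is analogous to the comparison of the Sylvester separation of two square matrices with their pseudospectral separation \cite{Varah,Demmel}. Its proof uses a matrix version of the Cauchy--Fantappi\`e formula \cite{Range}. Related integrals appear in \cite{Vasilescu} for commuting operators and in \cite{GT} for square multiparameter problems.

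In this paper we extend the theorems of \cite{GAJ} to every $r$ and replace their rank criterion by inequalities. Section~\ref{sec:MPP} contains the main result: for the Kronecker commutator $D$ of $r$ matrices,
\begin{equation}\label{eq:intro}
\max\Bigl\{\frac{\delta^{2r-1}}{a^{r-1}},\ \frac{\delta^r}{n^{(r-1)/2}}\Bigr\}\le\smin(D)\le\sqrt{r!}\;\delta\,a^{r-1},
\end{equation}
where $\delta$ and $a$ are the least and greatest values of $\|B(\mu)x\|$ over unit $\mu$ and $x$, and $B(\mu)$ is the combination with coefficients $\mu$. The reduction to one-parameter MPPs and two-sided bounds on the distance to the nearest solvable pencil follow. Section~\ref{sec:sharp} proves that the exponent $2r-1$ is optimal for every $r\ge2$ among bounds independent of the size. To our knowledge, the lower bounds in \eqref{eq:intro} and this optimality are new already for $r=2$. Section~\ref{sec:deflation} transfers the results to the deflated matrices. Section~\ref{sec:finite} constructs commuting matrices for every pencil with finitely many eigenvalues, whatever the number of rows. Section~\ref{sec:examples} gives an algorithm and examples, Section~\ref{sec:open} lists what remains open, and Section~\ref{sec:conclusions} concludes.

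\section{The $r$-Parameter MPP}\label{sec:MPP}
We impose no condition on $m$, $n$ or the ranks of the matrices.

\begin{problem}\label{prob}
Let $r\ge1$ and let $A_0,\ldots,A_r\in\CC^{m\times n}$, not all zero, be given. Find the set $\Sigma$ of eigenvalues $\lambda$ in \eqref{eq:MPP}, regarded as points of projective $r$-space, and the corresponding eigenvectors $x$.
\end{problem}

We begin with a pencil $B(\mu)=\sum_{i=1}^r\mu_iB_i$ that has one matrix fewer. Its \emph{Kronecker commutator operator} is
\[
\cD(B_1,\ldots,B_r)=\sum_{\pi\in S_r}\sgn(\pi)\,B_{\pi(1)}\otimes\cdots\otimes B_{\pi(r)}\in\CC^{m^r\times n^r}.
\]
Since $\cD$ is multilinear and alternating,
\begin{equation}\label{eq:change}
\cD(B(q_1),\ldots,B(q_r))=\det[q_1\ \cdots\ q_r]\;\cD(B_1,\ldots,B_r),\qquad q_i\in\CC^r.
\end{equation}
For matrices of differential forms, $\otimes$ is the Kronecker product with entries multiplied by the wedge product.

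\begin{theorem}\label{thm:main}
Let $B_1,\ldots,B_r\in\CC^{m\times n}$, let $D=\cD(B_1,\ldots,B_r)$, and put
\[
\delta=\min_{\mu\in\Sph}\smin(B(\mu)),\qquad a=\max_{\mu\in\Sph}\|B(\mu)\|.
\]
\begin{enumerate}
\item There is a unit vector $x$ with $\|Dx^{\otimes r}\|\le\sqrt{r!}\,\delta a^{r-1}$.
\item If $\delta>0$ and $L=(B^*B)^{-1}B^*$, where $B=B(\mu)$, then
\begin{equation}\label{eq:K}
K=\frac{(-1)^{r(r-1)/2}}{(2\pi\ii)^r}\int_{\Sph}\bigl(L\otimes(dL)^{\otimes(r-1)}\bigr)\wedge d\mu_1\wedge\cdots\wedge d\mu_r
\end{equation}
satisfies $KD=I$, and
\begin{equation}\label{eq:lower}
\smin(D)\ \ge\ \frac1{\|K\|}\ \ge\ \max\Bigl\{\frac{\delta^{2r-1}}{a^{r-1}},\ \frac{\delta^r}{n^{(r-1)/2}}\Bigr\}.
\end{equation}
\end{enumerate}
In particular, $D$ loses column rank if and only if $B(\mu)$ does for some $\mu\ne0$. In that case the null space of $D$ contains a nonzero strongly decomposable vector.
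\end{theorem}

\begin{proof}
By \eqref{eq:change}, a unitary change of the coordinates $\mu$ multiplies $D$ by a number of modulus one. For part~1 we may therefore assume $\|B_1x\|=\delta$ for a unit vector $x$. The number $\|Dx^{\otimes r}\|^2$ is $r!$ times the Gram determinant of $B_1x,\ldots,B_rx$, so Hadamard's inequality gives the claim.

Now let $\delta>0$. We first prove that $KD=I$. On $\Sph$, consider the $n\times n$ matrix of $1$-forms $\theta=L\,dB$ and the scalar form $\theta_0=\sum_i\bar\mu_i\,d\mu_i$. We have $d\theta=dL\wedge dB$ and $(dB)^{\otimes r}=D\,d\mu_1\wedge\cdots\wedge d\mu_r$. Moving each $dB$ to the right of all the factors $dL$ gives
\begin{equation}\label{eq:KD}
KD=\frac1{(2\pi\ii)^r}\int_{\Sph}\theta\otimes(d\theta)^{\otimes(r-1)}.
\end{equation}
Call a form on $\Sph$ \emph{basic} if it is invariant under the rotations $\mu\mapsto e^{\ii t}\mu$ and its contraction with their generator is zero. Products and exterior derivatives of basic forms are basic, and a basic form of the top degree $2r-1$ vanishes. The forms $\theta$ and $\theta_0$ are invariant. Their values on the generator are $\ii LB=\ii I$ and $\ii$. Hence $\beta=\theta-\theta_0I$ and $d\theta_0$ are basic.

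Substitute $\theta=\theta_0I+\beta$ in \eqref{eq:KD}. The terms whose first factor is $\beta$ are basic, and so vanish. In any other term containing $d\beta$, each entry has the form $\theta_0\wedge d\gamma$ with $\gamma$ basic. By Stokes' theorem its integral is $\int_{\Sph}d\theta_0\wedge\gamma=0$. The only term left is $I$ times
\begin{equation}\label{eq:vol}
\int_{\Sph}\theta_0\wedge(d\theta_0)^{r-1}=\int_{\|\mu\|<1}(d\theta_0)^r=(2\pi\ii)^r .
\end{equation}
Thus $KD=I$. By unitary invariance, the form $\theta_0\wedge(d\theta_0)^{r-1}$ represents the measure $(2\pi\ii)^r\,d\sigma$.

Next, we estimate $K$. Fix a point of $\Sph$ and choose unitary coordinates in which it is $e_1$. At this point $d\bar\mu_1=-d\mu_1$ on the tangent space. Hence only the derivatives $E_j=\partial L/\partial\bar\mu_j$ with $j\ge2$ contribute to \eqref{eq:K}. Differentiation gives
\[
E_j=(B^*B)^{-1}B_j^*(I-BL)=(B^*B)^{-1/2}C_j^*,\qquad C_j:=(I-BL)B_j(B^*B)^{-1/2}.
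\]
The integrand of \eqref{eq:K} is
\[
\sum_\pi\sgn(\pi)\,L\otimes E_{\pi(2)}\otimes\cdots\otimes E_{\pi(r)}\ d\bar\mu_2\wedge\cdots\wedge d\bar\mu_r\wedge d\mu_1\wedge\cdots\wedge d\mu_r ,
\]
where $\pi$ runs over the $(r-1)!$ permutations of $\{2,\ldots,r\}$. The form $\theta_0\wedge(d\theta_0)^{r-1}$ is $\pm(r-1)!$ times the same wedge product. So $K$ is the $\sigma$-average of a matrix function whose norm at our point is at most
\begin{equation}\label{eq:density}
\|L\|\prod_{j=2}^r\|E_j\|\le\delta^{-r}\prod_{j=2}^r\|C_j\| .
\end{equation}
Since $\|C_j\|\le a/\delta$, we get $\|K\|\le a^{r-1}/\delta^{2r-1}$.

For the second bound, let $W=[\tr(C_j^*C_l)]_{j,l\ge2}$, whose determinant does not depend on the choice of $e_2,\ldots,e_r$. Choose these vectors so that $W$ is diagonal. Then
\[
\prod_j\|C_j\|\le\prod_j\|C_j\|_F=(\det W)^{1/2}.
\]
We have $\tr\theta=\partial\log\det(B^*B)$ and $\tr(E_jB_l)=\tr(C_j^*C_l)$, while $C_1=0$. Hence $d\tr\theta=\sum_{j,l\ge2}W_{jl}\,d\bar\mu_j\wedge d\mu_l$ at our point, and
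\[
\tr\theta\wedge(d\tr\theta)^{r-1}=n\det W\cdot\theta_0\wedge(d\theta_0)^{r-1}.
\]
As $\tr\theta-n\theta_0$ is basic, the argument leading to \eqref{eq:vol} shows that the left side has integral $n^r(2\pi\ii)^r$. Therefore $\int\det W\,d\sigma=n^{r-1}$. Now \eqref{eq:density} and the Cauchy--Schwarz inequality give $\|K\|\le\delta^{-r}n^{(r-1)/2}$. This proves part~2. The last assertions follow from parts~1 and~2.
\end{proof}

We return to Problem~\ref{prob}. With a hat marking an omitted matrix, define
\[
\Delta_i=(-1)^i\cD(A_0,\ldots,\widehat{A_i},\ldots,A_r),\qquad
\Delta(\alpha)=\sum_{i=0}^r\alpha_i\Delta_i,\qquad
\Omega=\cD(A_0,\ldots,A_r)=\sum_{i=0}^rA_i\otimes\Delta_i .
\]
For $r=2$ the $\Delta_i$ are the operators of \cite{GAJ}. The matrix $\Delta(\alpha)$ is the formal determinant with first row $\alpha^T$ and all other rows $(A_0,\ldots,A_r)$. Hence, if $Q=[q_0\ \cdots\ q_r]$ and primes refer to the matrices $A'_j=A(q_j)$, then
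\begin{equation}\label{eq:change2}
\Delta'(Q^T\alpha)=\det Q\cdot\Delta(\alpha),\qquad\Omega'=\det Q\cdot\Omega .
\end{equation}
We will use Cramer's rule in the following form, as in \cite{Atkinson}.

\begin{lemma}\label{lem:cramer}
Let $t\in\{r,r+1\}$, and let $y_0,\ldots,y_r\in\CC^{n^t}$ satisfy $\sum_iA_i^{[l]}y_i=0$ for $l=1,\ldots,t$. Then $\Delta_iy_j=\Delta_jy_i$ for all $i,j$, where the $\Delta_i$ act on the last $r$ factors. If $t=r+1$, then also $\Omega y_j=0$ for all $j$.
\end{lemma}

\begin{proof}
Let $M$ be a scalar $r\times(r+1)$ matrix with signed maximal minors $M_i$. Then $M_iy_j-M_jy_i$ is a combination of the entries of $My$, in which the $l$th coefficient is a signed minor formed from the rows other than $l$. For a square matrix $M$ of order $r+1$, the identity $\det(M)y=\operatorname{adj}(M)My$ has the same form. Both identities are linear in each row of $M$. They therefore remain valid when each row is replaced by $(A_0,\ldots,A_r)$ acting on its own tensor factor.
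\end{proof}

\begin{theorem}\label{thm:reduction}
In Problem~\ref{prob}, let $a=\max_{\|\lambda\|=1}\|A(\lambda)\|$.
\begin{enumerate}
\item For a unit vector $\alpha\in\CC^{r+1}$, let $\delta_\alpha=\min\{\smin(A(\lambda)):\|\lambda\|=1,\ \alpha^T\lambda=0\}$. Then
\[
\max\Bigl\{\frac{\delta_\alpha^{2r-1}}{a^{r-1}},\ \frac{\delta_\alpha^r}{n^{(r-1)/2}}\Bigr\}\le\smin(\Delta(\alpha))\le\sqrt{r!}\,\delta_\alpha a^{r-1}.
\]
In particular, $\Delta(\alpha)$ has full column rank if and only if no eigenvalue satisfies $\alpha^T\lambda=0$.
\item Problem~\ref{prob} has a solution if and only if the one-parameter MPPs
\begin{equation}\label{eq:inflated}
(\lambda_i\Delta_j-\lambda_j\Delta_i)z=0,\qquad0\le i<j\le r,\quad\lambda\ne0,\quad z\ne0,
\end{equation}
have a simultaneous solution. Each solution $(\lambda,x)$ of \eqref{eq:MPP} gives the solution $(\lambda,x^{\otimes r})$.
\item Some $\Delta(\alpha)$ has full column rank if and only if $\Sigma$ is finite. In that case $|\Sigma|\le\tn$, the points $\lambda$ occurring in \eqref{eq:inflated} are exactly those of $\Sigma$, and $\alpha=(1,t,\ldots,t^r)^T$ gives full column rank for all but at most $r\tn$ values of $t$.
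\end{enumerate}
\end{theorem}

\begin{proof}
1. Take a unitary $Q$ with $q_0=\bar\alpha$. Then $q_1,\ldots,q_r$ is an orthonormal basis of the hyperplane $\alpha^T\lambda=0$. By \eqref{eq:change2}, $\Delta(\alpha)$ equals $\cD(A(q_1),\ldots,A(q_r))$ up to a factor of modulus one. Apply Theorem~\ref{thm:main}.

2. If $A(\lambda)x=0$, apply Lemma~\ref{lem:cramer} with $y_i=\lambda_ix^{\otimes r}$. Conversely, let $(\lambda,z)$ satisfy \eqref{eq:inflated}, with $\lambda_i\ne0$. Then $\Delta(\alpha)z=(\alpha^T\lambda/\lambda_i)\Delta_iz$ for every $\alpha$. By part~1, every hyperplane through $\lambda$ contains an eigenvalue. In particular $\Sigma\ne\emptyset$.

3. The set $\Sigma$ is a projective algebraic set. If it is infinite it meets every hyperplane, and if it is finite it misses some hyperplane. Part~1 now gives the first claim.

Suppose $\Sigma$ is finite. Through any point outside $\Sigma$ there is a hyperplane missing $\Sigma$. By the proof of part~2, no such point occurs in \eqref{eq:inflated}. Next, let $K$ be a left inverse of some $\Delta(\alpha)$, and normalize the eigenvalues by $\alpha^T\lambda=1$. Then $K\Delta_ix^{\otimes r}=\lambda_ix^{\otimes r}$ for each solution. Vectors $x^{\otimes r}$ belonging to distinct eigenvalues are therefore linearly independent, so $|\Sigma|\le\tn$. Finally, each eigenvalue excludes only the roots of $\sum_i\lambda_it^i$, of which there are at most $r$.
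\end{proof}

\begin{remark}
Finiteness is needed to identify the points $\lambda$ in \eqref{eq:inflated} with $\Sigma$. In \cite[Example~2]{GAJ} the matrices $A_0$ and $A_1$ annihilate $e_2$. So all the $\Delta_i$ annihilate $e_2^{\otimes2}$, and every $\lambda$ occurs in \eqref{eq:inflated}, although $A_2$ has full column rank.
\end{remark}

Theorem~\ref{thm:main} also measures how far an overdetermined problem is from being solvable.

\begin{corollary}\label{cor:distance}
Let $\delta_A$ be the least value of $(\sum_i\|E_i\|_F^2)^{1/2}$ for which the MPP with matrices $A_i+E_i$ has a solution. Let $a$ be as in Theorem~\ref{thm:reduction} and let $\varsigma=\smin(\Omega)$. Then
\[
\frac{\varsigma}{\sqrt{(r+1)!}\;a^r}\le\delta_A\le\min\bigl\{(\varsigma a^r)^{1/(2r+1)},\ (\varsigma n^{r/2})^{1/(r+1)}\bigr\}.
\]
\end{corollary}

\begin{proof}
If unit vectors $\lambda,x$ solve the perturbed problem, then $\|A(\lambda)x\|\le(\sum_i\|E_i\|_F^2)^{1/2}$. Equality is attained by $E_i=-\bar\lambda_iA(\lambda)xx^*$. Hence $\delta_A=\min_{\|\lambda\|=1}\smin(A(\lambda))$. Apply Theorem~\ref{thm:main} to the $r+1$ matrices $A_0,\ldots,A_r$.
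\end{proof}

\section{Extremal Kronecker Commutator Operators}\label{sec:sharp}
For fixed $n$, the bound \eqref{eq:lower} has order $\delta^r$. In this section we show that the additional factor $(\delta/a)^{r-1}$ in the size-independent bound cannot be avoided. The extremal pencils act on spaces of polynomials, and the vector that $D$ nearly annihilates is a multidimensional residue.

Throughout the section $r\ge2$, $d=r-1$, $k\ge3$ is an integer and $\eps=k^{-1/2}$. The letters $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line. Let $\cP_k$ be the space of homogeneous polynomials of degree $k$ in $w\in\CC^r$, and let $\|h\|_\infty=\max_{\Sph}|h|$. For $h\in\cP_k$ and $y,b\in\CC^r$,
\begin{equation}\label{eq:bernstein}
|b^T\nabla h(y)|\le\|h\|_\infty\bigl(\sqrt{ek}\,\|y\|^{k-1}\|b\|+k\|y\|^{k-2}|y^*b|\bigr).
\end{equation}
For $b$ parallel to $y$ this follows from Euler's identity. For $b\perp y$ it is Cauchy's estimate for $h(y+tb)$ on $|t|=\eps\|y\|/\|b\|$. The general case is the sum of the two.

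The function $s(w,p)=(1-|p^*w|^2)^{1/2}$, for $w,p\in\Sph$, is a metric on the set of complex lines. A ball of radius $t\le1$ has $\sigma$-measure $t^{2d}$. Fix a maximal $\eps$-separated set $Z\subset\Sph$. Comparing measures shows that $|Z|\ge k^d$, and that a ball of radius $T\eps$ contains at most $(2T+1)^{2d}$ points of $Z$. Since $|p^*w|^k\le e^{-ks(w,p)^2/2}$, it follows that
\begin{equation}\label{eq:tail}
\sum_{p\in Z,\ s(w,p)\ge T\eps}|p^*w|^k\le Ce^{-T^2/4}\qquad(w\in\Sph,\ T\ge0).
\end{equation}

The first lemma is a special case of the uniform transversality phenomenon of Donaldson \cite{Donaldson}. We include a short proof.

\begin{lemma}\label{lem:f}
There is $f=(f_1,\ldots,f_r)^T\in\cP_{k+1}^r$ with $c\le\|f(w)\|\le C$ for all $w\in\Sph$.
\end{lemma}

\begin{proof}
Let $f(w)=\sum_{p\in Z}v_p(p^*w)^{k+1}$, where the $v_p$ are independent and uniformly distributed in the unit ball of $\CC^r$. By \eqref{eq:tail}, this sum and all its partial sums are bounded by $C$ on $\Sph$.

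Fix $T\ge2$. For $q\in Z$, let $f^q$ be the partial sum over the points $p$ with $s(p,q)\le T\eps$. On the cell $\{w:s(w,q)\le\eps\}$, \eqref{eq:tail} gives $\|f-f^q\|\le\eta:=Ce^{-(T-1)^2/4}$. We take $T$ large enough that $\eta\le1$. Let $X_q$ be the event that $\|f^q\|<2\eta$ somewhere on this cell.

Each point of the cell is proportional to some $q+b$ with $b\perp q$ and $\|b\|\le2\eps$. Write $f^q(q+b)=v_q+F(b)$, where $F$ is independent of $v_q$. For $\|b\|\le4\eps$ we have $\|q+b\|^{k+1}\le C$, and hence $\|F(b)\|\le C$. By Cauchy's estimate, $F$ is $(C/\eps)$-Lipschitz on $\|b\|\le2\eps$. The image of this ball is therefore covered by $C\eta^{-2d}$ balls of radius $C\eta$. The event $X_q$ forces $-v_q$ to lie within $C\eta$ of the image. So its probability is at most $C\eta^{2r-2d}=C\eta^2$, with $C$ independent of $T$.

The event $X_q$ is independent of the family of all $X_{q'}$ with $s(q,q')>2T\eps$. There are at most $(4T+1)^{2d}$ other points $q'$, including $q$. Choose $T$, depending only on $r$, so that $eC\eta^2(4T+1)^{2d}\le1$. By the Lov\'asz local lemma \cite[Chapter~5]{AS}, there is an outcome in which no $X_q$ occurs. The cells cover $\Sph$, so for this outcome $\|f\|\ge\eta$ on $\Sph$.
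\end{proof}

Fix such an $f$. Its components are linearly independent, because fewer than $r$ homogeneous polynomials of positive degree have a common zero on $\Sph$. Define
\[
\cR=\{g\in\cP_k^r:\ w^Tg(w)=\gamma^Tf(w)\text{ for some }\gamma\in\CC^r\},
\]
and write $\gamma(g)$ for the unique such $\gamma$. By Euler's identity, $\varphi_j=\nabla f_j/(k+1)$ belongs to $\cR$ and $\gamma(\varphi_j)=e_j$. By \eqref{eq:bernstein}, the entries of $\varphi_j$ are bounded by $C$ on $\Sph$.

Let $\Res[h/f]$ be the Grothendieck residue of $h\,dw_1\wedge\cdots\wedge dw_r/(f_1\cdots f_r)$ at the origin. We use two standard facts \cite[Section~5.1]{GH}. First, $\Res[1/w]=1$. Second, if $F$ and $G=MF$ are holomorphic maps with an isolated zero at the origin, and $M$ is a holomorphic matrix, then $\Res[h/F]=\Res[h\det M/G]$. Put $\rho(h)=\Res[h/f]$ for $h\in\cP_{rk}$.

\begin{lemma}\label{lem:residue}
For $g^{(1)},\ldots,g^{(r)}\in\cR$,
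\begin{equation}\label{eq:det}
\rho\bigl(\det[g^{(1)}\ \cdots\ g^{(r)}]\bigr)=\det[\gamma(g^{(1)})\ \cdots\ \gamma(g^{(r)})].
\end{equation}
Moreover, there are $h_1,\ldots,h_r\in\cP_k$ with $\|h_l\|_\infty\le C$ and $|\rho(h_1\cdots h_r)|\ge ck^{d/2}$.
\end{lemma}

\begin{proof}
Let $M$ and $N$ have rows $g^{(l)T}$ and $\gamma(g^{(l)})^T$, so that $Mw=Nf$. If $N$ is invertible, the transformation rule gives
\[
\Res[\det M/f]=\det N\cdot\Res[\det M/(Nf)]=\det N\cdot\Res[1/w]=\det N.
\]
In general, replace $g^{(l)}$ by $g^{(l)}+t\varphi_l$, which replaces $N$ by $N+tI$, and let $t\to0$. This proves \eqref{eq:det}.

Let $J=\det[\nabla f_1\ \cdots\ \nabla f_r]$. By \eqref{eq:det}, $\rho(J)=(k+1)^r$. To bound $J(w)$, use an orthonormal basis that starts with $w$. By \eqref{eq:bernstein}, the derivatives of $f$ are at most $Ck$ in the first direction and at most $C\sqrt k$ in the other $d$. Hence $\|J\|_\infty\le Ck^{1+d/2}$.

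Apply $\rho$ to the reproducing formula
\[
J(w)=\binom{rk+d}{d}\int J(p)\,(p^*w)^{rk}\,d\sigma(p).
\]
With $\Phi(p)=\rho((p^*w)^{rk})$, this gives $k^{d+1}\le Ck^dk^{1+d/2}\int|\Phi|\,d\sigma$. So $\int|\Phi|\,d\sigma\ge ck^{-d/2}$. Averaging over the unitary group, we find a unitary image $Z'$ of $Z$ with $\sum_{p\in Z'}|\Phi(p)|\ge ck^{d/2}$.

Set $h_l=\sum_{p\in Z'}\zeta_{lp}(p^*w)^k$, where $|\zeta_{lp}|=1$. Then $\|h_l\|_\infty\le C$ by \eqref{eq:tail}. For $l<r$, choose the $\zeta_{lp}$ independently and uniformly on the unit circle. Choose $\zeta_{rp}$ so that $\zeta_{1p}\cdots\zeta_{rp}$ is a nonrandom number whose product with $\Phi(p)$ is $|\Phi(p)|$. The expectation of $\zeta_{1p_1}\cdots\zeta_{rp_r}$ is then zero unless $p_1=\cdots=p_r$. Hence $\rho(h_1\cdots h_r)$ has expectation $\sum_{p\in Z'}|\Phi(p)|$, and some outcome has the required property.
\end{proof}

To obtain matrices we need a Euclidean norm on $\cP_k$. It must dominate $\|\cdot\|_\infty$, remain bounded on the polynomials just constructed, and allow division at a zero with a loss of only $\sqrt k$. The division formula below is the usual one for Gleason's problem \cite[Section~6.6]{Rudin}. Its expansion in an absolutely convergent series is in the spirit of Peller's treatment of divided differences \cite{Peller}.

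\begin{lemma}\label{lem:norm}
Let $\cE\subset\cP_k$ be a finite set with $\sum_{e\in\cE}\|e\|_\infty^2\le C$. There is an inner product norm $\|\cdot\|_\cF$ on $\cP_k$ such that:
\begin{enumerate}
\item $\|h\|_\infty\le C\|h\|_\cF$ for all $h\in\cP_k$, and $\|e\|_\cF\le1$ for all $e\in\cE$;
\item if $\mu\in\Sph$, $h\in\cP_k$ and $h(\mu)=0$, then some $g\in\cP_k^r$ satisfies $w^Tg=0$, $\mu^Tg=h$ and $\|g_i\|_\cF\le C\sqrt k\,\|h\|_\cF$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: division.} For an $r\times r$ matrix $Q$ and $h\in\cP_k$, define
\[
H(w)=\int_0^1Q^T\nabla h(w-tQw)\,dt\ \in\ \cP_{k-1}^r,
\]
and let $T^{ij}_Q$ be the linear operator $h\mapsto w_iH_j$ on $\cP_k$. Suppose that $Q=I-\mu\mu^*$ and $h(\mu)=0$. Then $H^T\mu=0$ and $H^Tw=h(w)-h(\mu)(\mu^*w)^k=h(w)$. So
\[
g=(H^Tw)\bar\mu-(\mu^*w)H
\]
satisfies $w^Tg=0$ and $\mu^Tg=h$. It suffices to find a norm satisfying part~1 in which each $T^{ij}_Q$, for $Q=I-\mu\mu^*$, has operator norm at most $C\sqrt k$.

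\emph{Step 2: dependence on $\mu$.} After one of $r$ permutations of the coordinates, $\mu$ is proportional to $q(u)=(1,u'+\ii u'')^T$ with $u=(u',u'')\in[-1,1]^{2d}$. Let $\tilde q(u)=(1,u'-\ii u'')^T$ and
\[
Q(u)=I-\frac{q(u)\tilde q(u)^T}{\tilde q(u)^Tq(u)}.
\]
This matrix is idempotent, and it is holomorphic and Lipschitz in a fixed complex neighbourhood of $[-2,2]^{2d}$. For real $u$ it is the orthogonal projector onto $q(u)^\perp$.

Fix $w\in\Sph$ and $h$ with $\|h\|_\infty\le1$. For real $u$ put $s(u)=\|Q(u)w\|$ and $\tau(u)=s(u)+\eps$. We claim that, for $Q=Q(u)$,
\begin{equation}\label{eq:symbol}
\|\partial_u^\beta H(w)\|\le C\,\tau(u)^{-1-|\beta|},\qquad u\in[-2,2]^{2d},\quad|\beta|\le2d+1 .
\end{equation}
Fix a real $u_0$ and write $s=s(u_0)$, $\tau=\tau(u_0)$. Let $u$ be complex with $\|u-u_0\|\le c_0\tau$, where $c_0$ is small. Both $Qw$ and $Q^*w$ differ from $Q(u_0)w$ by at most $Cc_0\tau$. Since $w^*Qw=(Q^*w)^*(Qw)$, both $w^*Qw$ and $\|Qw\|^2$ differ from $s^2$ by at most $Cc_0\tau^2$. Also $s^2\ge\tau^2/2-1/k$. So, for $y=w-tQw$ with $0\le t\le1$, and for $c_0$ small enough,
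\[
\|y\|^2\le1-ts^2+Cc_0t\tau^2\le1+\frac1k-\frac{t\tau^2}4,\qquad\|Q^*y\|\le C\tau .
\]
Apply \eqref{eq:bernstein} with $b=Qb'$ for unit vectors $b'$, and note that $\sqrt k\le k\tau$. This gives
\[
\|Q^T\nabla h(y)\|\le Ck\tau\|y\|^{k-2}\le Ck\tau\,e^{-ckt\tau^2}.
\]
Integration over $t$ gives $\|H(w)\|\le C/\tau$ on the complex ball. Cauchy's estimates now give \eqref{eq:symbol}.

\emph{Step 3: Fourier expansion.} Let $\chi$ be a fixed smooth function supported in $(-2,2)^{2d}$ and equal to one on $[-1,1]^{2d}$. Expand $\chi(u)T^{ij}_{Q(u)}$ in a Fourier series on $[-\pi,\pi]^{2d}$, with operator coefficients $\widehat T_\xi$, $\xi\in\mathbb Z^{2d}$. The number $(\widehat T_\xi h)(w)$ is the Fourier coefficient $\widehat F(\xi)$ of $F(u)=\chi(u)w_iH_j(w)$, and $F$ also satisfies \eqref{eq:symbol}.

The set $\{u\in[-2,2]^{2d}:s(u)\le t\}$ has Lebesgue measure at most $Ct^{2d}$. Summing over dyadic shells, we get
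\begin{equation}\label{eq:shells}
\int_{s\le t}\tau^{-1}\,du\le Ct^{2d-1},\qquad\int_{\tau\ge t}\tau^{-2d-2}\,du\le Ct^{-2}.
\end{equation}
In particular $|\widehat F(0)|\le C$. If $\|\xi\|>\sqrt k$, integrate by parts $2d+1$ times and use \eqref{eq:shells} with $t=\eps$. This gives $|\widehat F(\xi)|\le Ck\|\xi\|^{-2d-1}$.

If $1\le\|\xi\|\le\sqrt k$, write $F=\psi F+(1-\psi)F$, where $\psi=\psi_0(\|\xi\|^2s(u)^2)$ and $\psi_0$ is a fixed smooth function equal to one on $[0,1]$ and to zero on $[4,\infty)$. The first part contributes at most $C\|\xi\|^{1-2d}$ by \eqref{eq:shells}. The function $s^2$ is smooth and $\|\nabla s^2\|\le Cs$. So the derivatives of $\psi$ of order $l\ge1$ are $O(\|\xi\|^l)$, and they are supported where $\tau$ is comparable to $1/\|\xi\|$. Thus $(1-\psi)F$ satisfies \eqref{eq:symbol} and is supported in $\{\tau\ge1/\|\xi\|\}$. Integrating by parts $2d+1$ times bounds its contribution by $C\|\xi\|^{-2d-1}\|\xi\|^2$. Hence $|\widehat F(\xi)|\le C\|\xi\|^{1-2d}$.

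These estimates are uniform in $w$ and $h$. They therefore bound the norm of $\widehat T_\xi$ as an operator on $(\cP_k,\|\cdot\|_\infty)$, and their sum over $\xi$ is at most $C\sqrt k$. Collect the nonzero coefficients for all $i,j$ and all $r$ charts, and normalize them. We obtain a countable family of contractions $U_\iota$ of $(\cP_k,\|\cdot\|_\infty)$ and numbers $t_\iota>0$ such that $M:=\sum_\iota t_\iota\le C\sqrt k$ and, for every $\mu,i,j$,
\begin{equation}\label{eq:expansion}
T^{ij}_{I-\mu\mu^*}=\sum_\iota b_\iota t_\iota U_\iota\qquad\text{for some scalars }|b_\iota|\le1 .
\end{equation}

\emph{Step 4: the norm.} By adding sufficiently small polynomials, we may assume that $\cE$ spans $\cP_k$. For each finite word $\omega=\iota_1\cdots\iota_l$, including the empty one, put
\[
U_\omega=U_{\iota_1}\cdots U_{\iota_l},\qquad p_\omega=\prod_{\nu=1}^l\frac{t_{\iota_\nu}}{2M}.
\]
Then $\sum_\omega p_\omega=2$. By the Cauchy--Schwarz inequality, the map
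\[
(x_{\omega,e})\longmapsto\sum_{\omega,\ e\in\cE}x_{\omega,e}\sqrt{p_\omega}\,U_\omega e
\]
from $\ell^2$ onto $(\cP_k,\|\cdot\|_\infty)$ has norm at most $C$. Let $\|\cdot\|_\cF$ be the quotient norm. It is an inner product norm and satisfies part~1.

If $h$ is represented by $(x_{\omega,e})$, then its image under \eqref{eq:expansion} is represented by the sequence with entry $b_\iota\sqrt{2Mt_\iota}\,x_{\omega,e}$ in position $(\iota\omega,e)$ and zero at the empty word. The squared $\ell^2$ norm of this sequence is at most $2M^2\|x\|^2$. So the operators \eqref{eq:expansion} have norm at most $\sqrt2M\le C\sqrt k$ for $\|\cdot\|_\cF$, as required in Step~1.
\end{proof}

We can now construct the extremal pencils.

\begin{theorem}\label{thm:sharp}
For every $r\ge2$ there are constants $c,C>0$ with the following property. For every integer $k\ge3$ there are matrices $B_1,\ldots,B_r\in\CC^{m\times n}$, with
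\[
n=\binom{k+r-1}{r-1},\qquad m=rn+r-\binom{k+r}{r-1},
\]
and a unit vector $z\in\Sym^r\CC^n$ such that, in the notation of Theorem~\ref{thm:main},
\[
c\le a\le1,\qquad ck^{-1/2}\le\delta\le Ck^{-1/2},\qquad\|Dz\|\le C\,\frac{\delta^{2r-1}}{a^{r-1}}.
\]
Consequently, no inequality $\smin(D)\ge c'\delta^r(\delta/a)^p$ with $p<r-1$ holds with $c'>0$ independent of $m$ and $n$. For $r=2$ these matrices have $m=n+1$, and also $\|Dz\|\le C\delta^2/\sqrt n$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:norm} to the set $\cE$ consisting of $h_1,\ldots,h_r$ from Lemma~\ref{lem:residue} and the entries of $\varphi_1,\ldots,\varphi_r$. Let $\cF=(\cP_k,\|\cdot\|_\cF)$, and give $\cR$ the inner product norm
\[
\|g\|_\cR^2=\sum_{i=1}^r\|g_i\|_\cF^2+k\|\gamma(g)\|^2 .
\]
We have $\dim\cF=n$. Since $g\mapsto w^Tg$ maps $\cP_k^r$ onto $\cP_{k+1}$, we also have $\dim\cR=m$. Fix orthonormal bases, and let $B_i^T$ be the matrix of the map $g\mapsto g_i$ from $\cR$ to $\cF$. Then $B(\mu)^T$ represents $g\mapsto\mu^Tg$, so $a\le1$.

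To bound $\delta$ from below, fix $\mu\in\Sph$ and $h\in\cF$. Put
\[
\gamma=h(\mu)\,\overline{f(\mu)}/\|f(\mu)\|^2,\qquad g'=\sum_j\gamma_j\varphi_j.
\]
By Lemmas~\ref{lem:f} and~\ref{lem:norm}, $\|\gamma\|\le C\|h\|_\cF$. Hence $\|g'_i\|_\cF\le C\|h\|_\cF$ and $\|g'\|_\cR\le C\sqrt k\,\|h\|_\cF$. The polynomial $h-\mu^Tg'$ vanishes at $\mu$, because $\mu^Tg'(\mu)=\gamma^Tf(\mu)=h(\mu)$. Lemma~\ref{lem:norm} therefore gives $g''\in\cR$ with
\[
\gamma(g'')=0,\qquad\mu^Tg''=h-\mu^Tg',\qquad\|g''\|_\cR\le C\sqrt k\,\|h\|_\cF.
\]
Thus every $h$ has a preimage $g'+g''$ under $B(\mu)^T$ of norm at most $C\sqrt k\,\|h\|_\cF$. This means that $\delta\ge ck^{-1/2}$.

Let $z_0\in\Sym^r\CC^n$ be the coefficient array, in the chosen basis of $\cF$, of the symmetric multilinear form
\[
(u_1,\ldots,u_r)\mapsto\rho(u_1\cdots u_r).
\]
Since $\|h_l\|_\cF\le1$, Lemma~\ref{lem:residue} gives $\|z_0\|\ge ck^{d/2}$. The vector $Dz_0$ is the coefficient array of the following form on $\cR^r$:
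\[
(g^{(1)},\ldots,g^{(r)})\mapsto\sum_\pi\sgn(\pi)\,\rho\bigl(g^{(1)}_{\pi(1)}\cdots g^{(r)}_{\pi(r)}\bigr)=\det[\gamma(g^{(1)})\ \cdots\ \gamma(g^{(r)})],
\]
where we used \eqref{eq:det}. The map $\gamma:\cR\to\CC^r$ has norm at most $k^{-1/2}$, and the coefficient array of the determinant on $\CC^r$ has norm $\sqrt{r!}$. Hence $\|Dz_0\|\le\sqrt{r!}\,k^{-r/2}$. With $z=z_0/\|z_0\|$ and \eqref{eq:lower}, we obtain
\[
\delta^{2r-1}\le\frac{\delta^{2r-1}}{a^{r-1}}\le\|Dz\|\le Ck^{-(2r-1)/2}\le C\delta^{2r-1}.
\]
This chain gives $\delta\le Ck^{-1/2}$, $a\ge c$ and the bound on $\|Dz\|$. Letting $k\to\infty$ rules out every $p<r-1$. For $r=2$ we have $n=k+1$ and $m=k+2$, which gives the last assertion.
\end{proof}

\section{Deflation of the $r$-Parameter MPP}\label{sec:deflation}
We now pass to the smaller matrices of \cite{Alsubaie,GAJ,HKP}. Let $\cV\in\mathbb R^{\tn\times n^r}$ have rows forming an orthonormal basis of the symmetric tensors. Let $\cU\in\mathbb R^{\binom mr\times m^r}$ have rows forming an orthonormal basis of the skew-symmetric tensors. The \emph{Kronecker determinants} are the $\binom mr\times\tn$ matrices
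\[
\Gamma_i=\cU\Delta_i\cV^T,\qquad\Gamma(\alpha)=\sum_{i=0}^r\alpha_i\Gamma_i .
\]

\begin{theorem}\label{thm:deflation}
Every Kronecker commutator $D$ of $r$ matrices satisfies
\begin{equation}\label{eq:sandwich}
\smin(D)\le\smin(\cU D\cV^T)\le\min_{\|x\|=1}\|Dx^{\otimes r}\| .
\end{equation}
Theorem~\ref{thm:reduction} remains true with $\Gamma_i$ in place of $\Delta_i$ and $\cV x^{\otimes r}$ in place of $x^{\otimes r}$. In particular, Problem~\ref{prob} has a solution if and only if
\begin{equation}\label{eq:deflated}
(\lambda_i\Gamma_j-\lambda_j\Gamma_i)y=0,\qquad0\le i<j\le r,\quad\lambda\ne0,\quad0\ne y\in\CC^{\tn},
\end{equation}
have a simultaneous solution. The matrices of Theorem~\ref{thm:sharp} satisfy $\smin(\cU D\cV^T)\le C\delta^{2r-1}/a^{r-1}$.
\end{theorem}

\begin{proof}
If $\Pi$ permutes the tensor factors according to $\pi$, then $\Pi D=\sgn(\pi)D\Pi$. So $D$ maps symmetric tensors to skew-symmetric ones, and $\|\cU D\cV^Ty\|=\|D\cV^Ty\|$ for all $y$. This proves \eqref{eq:sandwich}. It also proves the last assertion, because the vector $z$ of Theorem~\ref{thm:sharp} is symmetric.

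By \eqref{eq:sandwich} and Theorem~\ref{thm:main}, the bounds in part~1 of Theorem~\ref{thm:reduction} hold for $\Gamma(\alpha)$. A solution $(\lambda,y)$ of \eqref{eq:deflated} gives the solution $(\lambda,\cV^Ty)$ of \eqref{eq:inflated}. A solution $(\lambda,x)$ of \eqref{eq:MPP} gives the solution $(\lambda,\cV x^{\otimes r})$ of \eqref{eq:deflated}. Parts~2 and~3 therefore carry over.
\end{proof}

\section{The Solution of the MPP when $\Sigma$ is Finite}\label{sec:finite}
Suppose that $\Sigma$ is finite, and fix $\alpha$ such that $\Gamma(\alpha)$, and hence $\Delta(\alpha)$, has full column rank. This forces $\binom mr\ge\tn$, so $m\ge n+r-1$. When the inequality is strict, the $\Gamma_i$ are not square. The next result shows that a suitable space for commuting matrices is found by taking one more tensor factor:
\[
\cN=\{z\in\Sym^{r+1}\CC^n:\ \Omega z=0\}.
\]

\begin{theorem}\label{thm:commute}
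Let $\Sigma$ be finite, let $\alpha$ be as above, and normalize the eigenvalues by $\alpha^T\lambda=1$.
\begin{enumerate}
\item If $m=n+r-1$, then $\Gamma(\alpha)$ is nonsingular and the matrices $\Gamma(\alpha)^{-1}\Gamma_i$ commute. Their joint eigenvalues are exactly the points of $\Sigma$. The joint eigenspace at $\lambda$ is $\cV\Sym^r\ker A(\lambda)$.
\item For every $m$, there are unique linear maps $G_0,\ldots,G_r:\cN\to\cN$ such that
\begin{equation}\label{eq:G}
(I_n\otimes\Delta_i)z=(I_n\otimes\Delta(\alpha))G_iz\qquad(z\in\cN).
\end{equation}
They commute, and their joint eigenvalues are exactly the points of $\Sigma$. The joint eigenspace at $\lambda$ is $\Sym^{r+1}\ker A(\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:change2} we may assume $\alpha=e_0$, so that $\Delta_0$ has full column rank. For $t\in\{r,r+1\}$ define
\[
\cY_t=\Bigl\{(y_0,\ldots,y_r)\in(\Sym^t\CC^n)^{r+1}:\ \sum_iA_i^{[1]}y_i=0\Bigr\}.
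\]
By symmetry, the elements of $\cY_t$ satisfy all $t$ equations of Lemma~\ref{lem:cramer}. Hence $\Delta_0y_j=\Delta_jy_0$, and $y_0$ determines $y_1,\ldots,y_r$. Let $X_r=\Sym^r\CC^n$ and $X_{r+1}=\cN$. By Lemma~\ref{lem:cramer}, every $y_j$ lies in $X_t$.

Suppose for the moment that every vector of $X_t$ occurs as $y_0$. Then $y_j=G_jy_0$ defines linear maps $G_j:X_t\to X_t$, with $G_0=I$. They are the unique maps with $\Delta_0G_j=\Delta_j$ on $X_t$. Lemma~\ref{lem:cramer} gives $\Delta_iG_j=\Delta_jG_i$ on $X_t$. Hence $\Delta_0G_iG_j=\Delta_0G_jG_i$, and the $G_j$ commute.

For $\lambda_0=1$, a vector $y\in X_t$ satisfies $G_jy=\lambda_jy$ for all $j$ exactly when $(\lambda_0y,\ldots,\lambda_ry)\in\cY_t$. For a symmetric tensor $y$, this membership holds exactly when $A(\lambda)^{[l]}y=0$ for all $l$, that is, when $y\in\Sym^t\ker A(\lambda)$. It therefore remains only to prove the supposition in each case.

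1. Let $t=r$ and $m=n+r-1$. The equation defining $\cY_r$ takes values in $\CC^m\otimes\Sym^{r-1}\CC^n$, which has dimension $m\binom{n+r-2}{r-1}=r\tn$. So $\dim\cY_r\ge(r+1)\tn-r\tn=\tn$, and the injective map $(y_j)\mapsto y_0$ is onto $X_r$. The matrix $\Gamma_0$ is square with full column rank, and $\cV G_j\cV^T=\Gamma_0^{-1}\Gamma_j$.

2. Let $t=r+1$. No eigenvalue has $\lambda_0=0$. So the vectors $A(\lambda)x$ with $\lambda_0=0$, $\lambda\ne0$ and $x\ne0$ are nonzero, and they define a projective variety of dimension at most $n+r-2$. A generic subspace of $\CC^m$ of codimension $n+r-1$ contains none of them. Let $P\in\CC^{(n+r-1)\times m}$ have such a subspace as its null space. The pencil $PA(\lambda)$ then has no eigenvalue with $\lambda_0=0$. By Theorem~\ref{thm:reduction}, part~1 applies to it. Denote its operators by $\Delta_i^P=P^{\otimes r}\Delta_i$ and $G_i^P$.

Given $z\in\cN\subseteq\CC^n\otimes\Sym^r\CC^n$, put $y_i=(I_n\otimes G_i^P)z$. Then $y_0=z$, and
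\begin{equation}\label{eq:Pslots}
\sum_i(PA_i)^{[l]}y_i=0
\end{equation}
for $l=2,\ldots,r+1$. Moreover,
\[
(I_m\otimes\Delta_0^P)\sum_iA_i^{[1]}y_i=\sum_i(A_i\otimes\Delta_i^P)z=(I_m\otimes P^{\otimes r})\Omega z=0 .
\]
Since $\Delta_0^P$ has full column rank, $\sum_iA_i^{[1]}y_i=0$. In particular, \eqref{eq:Pslots} holds for $l=1$ too.

Permuting the tensor factors of all the $y_i$ in the same way gives another solution of the $r+1$ equations \eqref{eq:Pslots}. It has the same $y_0$, because $z$ is symmetric. By Lemma~\ref{lem:cramer}, applied to $PA(\lambda)$, such a solution is determined by $y_0$. So each $y_i$ is symmetric, and $(y_0,\ldots,y_r)\in\cY_{r+1}$.
\end{proof}

\begin{remark}
The dimension count in part~1 follows \cite{Atkinson} and \cite[Theorem~6.1]{GAJ}, and the conclusion of part~1 is proved for generic matrices in \cite[Theorem~2]{HKP}. Here the hypothesis is only that $\Sigma$ is finite, which is also necessary for some $\Gamma(\alpha)$ to be nonsingular. The use of a row projection in part~2 is borrowed from \cite{HKP}, but the maps $G_i$ do not depend on $P$ and have no spurious eigenvalues.
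\end{remark}

\begin{remark}
Let $\|\alpha\|=1$. Since $\|\Delta_i\|\le r!\,a^r$, Theorem~\ref{thm:reduction} shows that the commuting maps in either part have norm at most $r!\,(a/\delta_\alpha)^{2r-1}$, whatever the size of the pencil.
\end{remark}

\section{Solution Algorithm and Examples}\label{sec:examples}
In exact arithmetic, the preceding results give the following procedure.

\medskip
\noindent\textbf{Algorithm 1.} Input: $A_0,\ldots,A_r\in\CC^{m\times n}$.
\begin{enumerate}
\item Form $\Gamma_0,\ldots,\Gamma_r$. Test $\Gamma(\alpha)$ for full column rank at $\alpha=(1,t,\ldots,t^r)^T$ for $t=0,1,\ldots,r\tn$, stopping at the first success.
\item If every test fails, report that $\Sigma$ is infinite and stop.
\item If $m=n+r-1$, set $G_i=\Gamma(\alpha)^{-1}\Gamma_i$.
\item Otherwise, compute a basis of $\cN$. If $\cN=\{0\}$, report that there is no solution and stop. If not, solve the linear equations \eqref{eq:G} for the $G_i$.
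\item Return the joint eigenvalues $\lambda$ of the $G_i$, together with the null spaces of $A(\lambda)$.
\end{enumerate}

\subsection{Example 1}
Let $r=3$, $n=2$ and $m=6>n+r-1$, with
\[
A(\lambda)x=(\lambda_1x_1-\lambda_0x_2,\ \lambda_1x_2,\ \lambda_2x_1,\ \lambda_2x_2,\ \lambda_3x_1,\ \lambda_3x_2)^T .
\]
There is no eigenvalue with $\lambda_0=0$, so we can take $\alpha=e_0$. The nonzero entries of $\Omega x^{\otimes4}$ are maximal minors of $[A_0x\ \cdots\ A_3x]$, namely $\pm x_2^2x_ix_j$. Hence $\cN$ has the basis
\[
z_1=e_1^{\otimes4},\qquad z_2=\tfrac{d}{dt}(e_1+te_2)^{\otimes4}\big|_{t=0}.
\]
Since $A(1,t,0,0)(e_1+te_2)=O(t^2)$, both $(z_1,0,0,0)$ and $(z_2,z_1,0,0)$ lie in $\cY_4$. Thus
\[
G_0=I_2,\qquad G_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad G_2=G_3=0 .
\]
The only eigenvalue is $(1,0,0,0)^T$, with eigenvector $e_1$. Here $\cN$ is not spanned by strongly decomposable vectors.

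\subsection{Example 2}
Let $0<\delta\le1$. If $n=1$ and $B_1,\ldots,B_r$ are orthogonal vectors of lengths $\delta,1,\ldots,1$, then $\smin(D)=\sqrt{r!}\,\delta$. For $r\ge2$ we have $a=1$, so the upper bound in \eqref{eq:intro} is attained.

If instead $n=2$ and $B(\mu)$ is the $2r\times2$ block diagonal matrix with blocks $\delta\mu$ and $\mu$, then $a=1$ and $\|De_1^{\otimes r}\|=\sqrt{r!}\,\delta^r$. So the exponent $r$ in the second bound of \eqref{eq:lower} cannot be lowered.

\section{Remaining Questions}\label{sec:open}
Three questions are not settled here. First, consider the least $p$ for which $\smin(D)\ge c\,\delta^rn^{-p}$ always holds with $c>0$ depending only on $r$. Theorems~\ref{thm:main} and~\ref{thm:sharp} give $1/2\le p\le(r-1)/2$, which determines $p$ only for $r=2$. Second, for $r\ge3$ our extremal pencils have $m>n+r-1$, and we do not know whether the exponent $2r-1$ is also needed when $m=n+r-1$. Third, when $\Sigma$ is infinite, our results detect this fact but do not describe the components of $\Sigma$.

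\section{Conclusions}\label{sec:conclusions}
The reduction of an MPP to simultaneous one-parameter MPPs preserves solvability for any number of parameters and any matrix size. It rests on the explicit left inverse in Theorem~\ref{thm:main}, which bounds the smallest singular value of the Kronecker commutator from below by $\delta^{2r-1}/a^{r-1}$. By Theorem~\ref{thm:sharp}, this size-independent bound is optimal up to a constant for each $r\ge2$, and by Theorem~\ref{thm:deflation} the same is true after deflation. The rank assumption on the Kronecker determinants is equivalent to finiteness of the set of eigenvalues. Under that condition, Theorem~\ref{thm:commute} recovers all the eigenvalues from commuting matrices, also when $m>n+r-1$.

\end{document}
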